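# A Short Proof of the Tracking Bound for Stochastic Gradient Methods with Momentum

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Bernardi, Lanconelli and Lauria on the tracking error of the stochastic heavy ball method for a quadratic objective with a moving optimum. Up to a vanishing transient, the iterate is an average of past observations with probability weights. Its bias is therefore at most the speed of the optimum times the mean age of the observations. The argument uses no matrices and yields the exact worst-case error, which is smaller than the original bound whenever the momentum is positive. It also covers the case of a double characteristic root.

**Keywords** Stochastic heavy ball · Time-varying optimization · Tracking error · Distributed lags

**Mathematics Subject Classification** 65K05 · 62L20

## 1 Introduction

### 1.1 Momentum in the Static Case

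Stochastic Gradient Descent (SGD), which goes back to Robbins and Monro [8], minimizes $\mathbb E[f(x,X)]$ from samples $X_1,X_2,\dots$ of $X$. Adding Polyak's momentum term [7] gives the Stochastic Heavy Ball (SHB) method

$$x_{t+1}=x_t-\alpha\nabla_xf(x_t,X_{t+1})+\gamma(x_t-x_{t-1}),\tag{1}$$

with learning rate $\alpha$ and momentum parameter $\gamma$. Yuan et al. [12] showed that, for small constant learning rates, SHB behaves like SGD with a rescaled learning rate. For quadratic objectives (1) is linear and can be studied through generating functions. Bach [1] develops this classical technique for a range of optimization algorithms.

### 1.2 Momentum in the Dynamic Case

When the law of $X_t$ depends on $t$, the algorithm must follow a moving minimizer $x_t^*$. Tracking bounds for SGD can be found in Cutler et al. [5] and, for the quadratic model considered here, in [2, Theorem 3.3]. Sahu et al. [10] treat momentum methods on smooth strongly convex objectives through a two-component recursion, and identify regimes where momentum is harmful. Romano et al. [9] study the online heavy ball method, including the squared loss, under the different criterion of gradient equilibrium.

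The closest work is that of Bernardi, Lanconelli and Lauria [3]. Their main theorem is an explicit tracking bound for SHB in the quadratic model, which improves on the SGD bound when drift dominates noise. Their proof, the only earlier one we know, writes the error as a two-dimensional system forced by the noise and by the increments of the optimum. It diagonalizes the system, solves the two modes, transforms back, and bounds the drift in each mode separately. A second argument, with a Jordan form, handles a double eigenvalue.

In this paper we replace these steps by one observation: *the weights that SHB gives to past observations form a probability distribution*, namely the law of a sum of two geometric variables. An observation of age $k$ has bias at most $Kk$ if the optimum moves by at most $K$ per step. Averaging over $k$ gives the whole drift estimate.

The underlying tool is old. Reading the coefficients of a linear recursion as a probability law, and computing the mean lag from its generating function, is standard in the theory of distributed lags; see Solow [11] and Griliches [6]. In exponential smoothing the mean lag is Brown's average age of the data [4]. Our contribution is to apply this idea to the theorem of [3], which shortens the proof and makes the bound sharp. The proofs below use no result from the cited works.

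## 2 Statement of the Main Results

The setting and notation are those of [3]. Let $\{X_t\}_{t\ge1}$ be independent real random variables with

$$\mathbb E[X_t]=x_t^*,\qquad \mathbb V[X_t]=\sigma^2,$$

and let $f(x,X)=(x-X)^2/2$. Then $x_t^*$ minimizes $\mathbb E[f(x,X_t)]$.

**Assumption 2.1** (Bounded drift) For some $K>0$ we have $|x_{t+1}^*-x_t^*|\le K$ for all $t\ge1$.

Put $\gamma_e:=(1-\sqrt\alpha)^2$ and

$$E:=\{(\alpha,\gamma):0<\alpha<1,\ 0\le\gamma<\gamma_e\}.$$

Omitting the arguments $(\alpha,\gamma)$, write

$$\Lambda:=1-\alpha-\gamma,\qquad L:=1-\alpha+\gamma,\qquad \mu:=\sqrt{L^2-4\gamma},$$

$$\lambda_{1,2}:=\frac{L\mp\mu}{2},\qquad \rho_\pm:=\frac{2\gamma}{\Lambda\pm\mu}.$$

At $\gamma=0$ the quotient $\rho_-$ is understood as its limit $(1-\alpha)/\alpha$. The noise and drift coefficients of [3] are

$$A:=\frac{\alpha^4\rho_+^2(1+\rho_-)^2}{\mu^2(1-\lambda_1^2)}+\frac{\alpha^4\rho_-^2(1+\rho_+)^2}{\mu^2(1-\lambda_2^2)}-\frac{2\gamma}{1-\gamma}\frac{\alpha^2}{\mu^2},\tag{2}$$

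$$B:=\frac{\alpha^2}{\mu^2}\left(\frac{|(1-\alpha)\rho_+-\gamma|}{1-\lambda_1}+\frac{|(1-\alpha)\rho_--\gamma|}{1-\lambda_2}\right)^2.\tag{3}$$

We add one quantity, which will be the mean age of the observations:

$$\tau:=\frac{1-\alpha-\gamma}{\alpha}.$$

The following theorem is proved in Sect. 4.

**Theorem 2.1** *Let Assumption 2.1 hold, and let*

$$\begin{cases}x_{t+1}=(1-\alpha)x_t+\alpha X_{t+1}+\gamma(x_t-x_{t-1}),&t\ge2,\\ x_1=X_1,\quad x_2=X_2.\end{cases}\tag{4}$$

*The functions $A$ and $B$ are analytic in $E$, and for every $(\alpha,\gamma)\in E$,*

$$\limsup_{t\to\infty}\mathbb E[(x_t-x_t^*)^2]\ \le\ \sigma^2A+K^2\tau^2\ \le\ \sigma^2A+K^2B.\tag{5}$$

The analyticity and the outer inequality in (5) are the full statement of [3, Theorem 2.1]. The intermediate bound strengthens it.

The expansions at $\gamma=0$ also become short computations, given in Sect. 5.

**Theorem 2.2** *In $E$ we have*

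$$A=\frac{\alpha(1+\gamma)}{(1-\gamma)(2-\alpha+2\gamma)}.\tag{6}$$

*For fixed $\alpha\in(0,1)$, as $\gamma\to0$,*

$$A=\frac{\alpha}{2-\alpha}+\frac{2\alpha(1-\alpha)}{(2-\alpha)^2}\gamma+\frac{2\alpha(1+(1-\alpha)^2)}{(2-\alpha)^3}\gamma^2+\mathcal O(\gamma^3),\tag{7}$$

$$B=\left(\frac{1-\alpha}{\alpha}-\frac\gamma\alpha+\frac{2\alpha}{(1-\alpha)^3}\gamma^2+\mathcal O(\gamma^3)\right)^2.\tag{8}$$

**Remark 2.1** Expansion (7) agrees with [3, Theorem 2.2], while (8) corrects one coefficient of that theorem. The coefficient of $\gamma^2$ inside the square is printed there as $\frac1{1-\alpha}+2\left(\frac{\alpha}{1-\alpha}\right)^2$. At $\alpha=1/2$ this equals $4$, whereas definition (3) gives $8$. The first-order terms are unaffected, so [3, Corollary 2.1] remains valid, as we now check.

**Corollary 2.1** *If $\sigma^2\le K^2$ and $\alpha\in(0,1)$, then for all sufficiently small $\gamma>0$ the bound $\sigma^2A+K^2B$ is strictly below its value at $\gamma=0$.*

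*Proof* By (7) and (8), its derivative in $\gamma$ at $0$ is

$$2(1-\alpha)\left(\frac{\alpha\sigma^2}{(2-\alpha)^2}-\frac{K^2}{\alpha^2}\right).$$

This is negative because $\alpha^3<1<(2-\alpha)^2$. $\square$

### 2.1 Interpretation of the Bound

By (6), the middle term of (5) is the limiting error computed in [3, Eq. (22)] for a linear drift of slope $K$. Theorem 2.1 thus shows that linear drift is the worst admissible drift throughout $E$. The coefficient $B$ is strictly larger than $\tau^2$ when $\gamma>0$; see (16) below. This loss comes from estimating two modes separately, which discards a cancellation between them.

## 3 The Critical Choice of $\gamma$

The value $\gamma_e$ is proposed in [3, Sect. 4] by optimizing a truncated expansion. Our argument applies at this endpoint too, and shows that the choice is worst-case optimal on $[0,\gamma_e]$ when drift dominates noise. For fixed $\alpha\in(0,1)$, set

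$$F(\gamma):=\sigma^2\frac{\alpha(1+\gamma)}{(1-\gamma)(2-\alpha+2\gamma)}+K^2\left(\frac{1-\alpha-\gamma}{\alpha}\right)^2.$$

**Theorem 3.1** *For $0\le\gamma\le\gamma_e$, the maximum of $\limsup_{t\to\infty}\mathbb E[(x_t-x_t^*)^2]$ over all drifts satisfying Assumption 2.1 equals $F(\gamma)$. At the endpoint,*

$$F(\gamma_e)=\sigma^2\sqrt\alpha\,\frac{2-2\sqrt\alpha+\alpha}{(2-\sqrt\alpha)^3}+K^2\,\frac{4(1-\sqrt\alpha)^2}{\alpha}.\tag{9}$$

*If $\sigma^2\le K^2$, then $F$ is strictly decreasing on $[0,\gamma_e]$.*

The proof is in Sect. 6. The upper bound given by (9) is [3, Theorem 4.1]. For $\gamma_e<\gamma<1$ the weights change sign, and we make no claim in that range.

## 4 Proof of Theorem 2.1

Step One proves the estimate, for all $0\le\gamma\le\gamma_e$. Step Two matches its constants with (2) and (3).

### 4.1 Step One

Since $\mu^2=(\gamma_e-\gamma)\big((1+\sqrt\alpha)^2-\gamma\big)\ge0$, the numbers $\lambda_1\le\lambda_2$ are real. They satisfy

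$$\lambda_1+\lambda_2=L,\qquad\lambda_1\lambda_2=\gamma,\qquad(1-\lambda_1)(1-\lambda_2)=\alpha.\tag{10}$$

Hence they are nonnegative and lie on the same side of $1$. Their product is less than $1$, so both belong to $[0,1)$. Define weights $w_k$ by

$$\sum_{k\ge0}w_kz^k:=\frac{\alpha}{1-Lz+\gamma z^2}=\frac{1-\lambda_1}{1-\lambda_1z}\cdot\frac{1-\lambda_2}{1-\lambda_2z}.\tag{11}$$

Each factor on the right generates a geometric law on $\{0,1,\dots\}$, and $(w_k)$ is the convolution of the two laws. Therefore

$$w_k\ge0,\qquad\sum_kw_k=1,\qquad\sum_kkw_k=\frac{\lambda_1}{1-\lambda_1}+\frac{\lambda_2}{1-\lambda_2}=\frac{L-2\gamma}{\alpha}=\tau.$$

For $j\le0$ let $X_j$ and $x_j^*$ both equal the constant $x_1^*$, and form the average

$$y_t:=\sum_{k\ge0}w_kX_{t-k}.$$

By (11), $y_{t+1}-Ly_t+\gamma y_{t-1}=\alpha X_{t+1}$, which is the recursion in (4). Thus $x_t-y_t$ solves the homogeneous recursion, with square-integrable initial values and characteristic roots $\lambda_1,\lambda_2\in[0,1)$. It follows that $x_t-y_t\to0$ in mean square.

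By independence, the variance and squared bias of $y_t$ add up to

$$\mathbb E[(y_t-x_t^*)^2]=\sigma^2\sum_{k=0}^{t-1}w_k^2+\Big(\sum_{k\ge0}w_k\,(x_{t-k}^*-x_t^*)\Big)^2.\tag{12}$$

Since $|x_{t-k}^*-x_t^*|\le Kk$, the last sum has absolute value at most $K\tau$. Hence

$$\limsup_{t\to\infty}\mathbb E[(x_t-x_t^*)^2]\le\sigma^2\sum_{k\ge0}w_k^2+K^2\tau^2.\tag{13}$$

### 4.2 Step Two

Let $(\alpha,\gamma)\in E$, so that $\mu=\lambda_2-\lambda_1>0$. By (10), $\Lambda+\mu=2\lambda_2(1-\lambda_1)$ and $\Lambda-\mu=2\lambda_1(1-\lambda_2)$. Thus $\rho_\pm$ are the means of the two geometric laws:

$$\rho_+=\frac{\lambda_1}{1-\lambda_1},\qquad\rho_-=\frac{\lambda_2}{1-\lambda_2},\qquad\rho_-+\rho_+=\tau,\qquad\rho_--\rho_+=\frac\mu\alpha.\tag{14}$$

Multiplying the two series in (11) gives $w_k=\frac\alpha\mu(\lambda_2^{k+1}-\lambda_1^{k+1})$. Squaring and summing three geometric series, as is also done in [3], we get

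$$\sum_{k\ge0}w_k^2=\frac{\alpha^2}{\mu^2}\left(\frac{\lambda_1^2}{1-\lambda_1^2}+\frac{\lambda_2^2}{1-\lambda_2^2}-\frac{2\gamma}{1-\gamma}\right)=A.\tag{15}$$

The last equality holds because $\alpha\rho_+(1+\rho_-)=\lambda_1$ and $\alpha\rho_-(1+\rho_+)=\lambda_2$, by (10) and (14).

Next, $1-\alpha=\lambda_1+\lambda_2(1-\lambda_1)$ gives $(1-\alpha)\rho_+-\gamma=\lambda_1\rho_+$. Symmetrically, $(1-\alpha)\rho_--\gamma=\lambda_2\rho_-$. So (3) and (14) yield

$$\sqrt B=\frac\alpha\mu(\rho_-^2+\rho_+^2)\ \ge\ \frac\alpha\mu(\rho_-^2-\rho_+^2)=\tau>0.\tag{16}$$

Now (13), (15) and (16) prove (5).

Finally, $\mu,\lambda_1,\lambda_2$ are analytic near every point of $E$, because $\mu^2>0$ there. No denominator in (14)–(16) vanishes on $E$, so $A$ and $B$ are analytic in $E$, including at $\gamma=0$. $\square$

## 5 Proof of Theorem 2.2

Since $\gamma=\lambda_1\lambda_2$, the expression in parentheses in (15) equals

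$$\frac1{1-\lambda_1^2}+\frac1{1-\lambda_2^2}-\frac2{1-\lambda_1\lambda_2}=\frac{\mu^2(1+\gamma)}{(1-\lambda_1^2)(1-\lambda_2^2)(1-\gamma)}.$$

By (10), $(1-\lambda_1^2)(1-\lambda_2^2)=\alpha(2-\alpha+2\gamma)$, which proves (6). In partial fractions,

$$A=\frac{\alpha}{4-\alpha}\left(\frac2{1-\gamma}+\frac{\alpha}{2-\alpha+2\gamma}\right).\tag{17}$$

The coefficient of $\gamma^n$ is therefore

$$\frac{\alpha}{4-\alpha}\left(2+\frac{(-2)^n\alpha}{(2-\alpha)^{n+1}}\right),$$

and the cases $n=0,1,2$ give (7).

By (16), $\sqrt B=\tau+2\alpha\rho_+^2/\mu$. The definitions give $\mu=1-\alpha+\mathcal O(\gamma)$ and $\rho_+=\gamma/(1-\alpha)+\mathcal O(\gamma^2)$, and (8) follows. $\square$

## 6 Proof of Theorem 3.1

For $\gamma<\gamma_e$, the right-hand side of (13) equals $F(\gamma)$ by (15) and (6).

For $\gamma=\gamma_e$, put $s:=\sqrt\alpha$. Then

$$\lambda_1=\lambda_2=1-s,\qquad1-\gamma_e=s(2-s),\qquad2-\alpha+2\gamma_e=(2-s)^2,\qquad\tau=\frac{2(1-s)}{s}.$$

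Now (11) gives $w_k=s^2(k+1)(1-s)^k$, so

$$\sum_{k\ge0}w_k^2=s^4\frac{1+\gamma_e}{(1-\gamma_e)^3}=\frac{s(2-2s+s^2)}{(2-s)^3}.$$

This is also the value of the right-hand side of (6) at $\gamma_e$. Thus the right-hand side of (13) is again $F(\gamma_e)$, and (9) holds.

To see that the bound is attained, take $x_t^*=Kt$ for $t\ge1$. Then $x_t^*-x_{t-k}^*=K\min(k,t-1)$. By monotone convergence, (12) tends to $\sigma^2\sum_kw_k^2+K^2\tau^2=F(\gamma)$. Since $x_t-y_t\to0$ in mean square, $\mathbb E[(x_t-x_t^*)^2]$ has the same limit.

Lastly, $F$ is convex on $[0,\gamma_e]$, by (17) and because $\tau$ is affine in $\gamma$. Differentiation gives

$$F'(\gamma_e)=2(1-s)\left(\sigma^2\,\frac{2-s+s^2}{(2-s)^5}-K^2\,\frac{2}{s^3}\right).$$

For $0<s<1$ the first fraction is less than $2$ and the second is greater than $2$. If $\sigma^2\le K^2$, then $F'(\gamma_e)<0$, and convexity gives $F'<0$ on all of $[0,\gamma_e]$. $\square$

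## References

1. Bach, F.: On the effectiveness of the z-transform method in quadratic optimization. *J. Mach. Learn. Res.* **27** (2026). arXiv:2507.03404
2. Bernardi, E., Lanconelli, A., Lauria, C.S.A.: A novel theoretical framework for exponential smoothing (2024). arXiv:2403.04345
3. Bernardi, E., Lanconelli, A., Lauria, C.S.A.: On the performance of stochastic gradient methods with momentum in time-varying regimes (2026). Accepted 29 August 2026
4. Brown, R.G.: *Smoothing, Forecasting and Prediction of Discrete Time Series*. Prentice-Hall, Englewood Cliffs (1963)
5. Cutler, J., Drusvyatskiy, D., Harchaoui, Z.: Stochastic optimization under distributional drift. *J. Mach. Learn. Res.* **24**(147), 1–56 (2023)
6. Griliches, Z.: Distributed lags: a survey. *Econometrica* **35**(1), 16–49 (1967)
7. Polyak, B.T.: Some methods of speeding up the convergence of iteration methods. *USSR Comput. Math. Math. Phys.* **4**(5), 1–17 (1964)
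8. Robbins, H., Monro, S.: A stochastic approximation method. *Ann. Math. Stat.* **22**(3), 400–407 (1951)
9. Romano, J.V., Zaffran, M., Tibshirani, R.J.: Momentum smooths the path to gradient equilibrium (2026). arXiv:2611.40286
10. Sahu, S., Hogan, C.J., Wells, M.T.: On the provable suboptimality of momentum SGD in nonstationary stochastic optimization. In: *Proceedings of the 43rd International Conference on Machine Learning* (2026). arXiv:2601.12238
11. Solow, R.M.: On a family of lag distributions. *Econometrica* **28**(2), 393–406 (1960)
12. Yuan, K., Ying, B., Sayed, A.H.: On the influence of momentum acceleration on online learning. *J. Mach. Learn. Res.* **17** (2016). arXiv:1603.04136
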